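# On the worst-case spectral gaps of multiproposal and multiple-try pCN for bounded potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carigi, Glatt-Holtz, Mondaini and Senn proved that the multiproposal and multiple-try preconditioned Crank–Nicolson samplers (mpCN and MTpCN) have dimension-free spectral gaps, uniformly in the number $p$ of proposals, when the potential is bounded and Lipschitz. We ask how large these gaps are in the worst case over potentials of oscillation at most $B$, with no restriction on the Lipschitz constant.

For mpCN with fixed parameter $\rho\in(0,1)$, we determine the worst-case gap for every $p$, up to a factor polynomial in $B$. On the exponential scale it has three regimes. It equals $pe^{-B}$ until $\log p=B(1-\rho^2)^2/(1+\rho^2)$, then grows sublinearly, and saturates at $e^{-\rho^2B}$ when $\log p=B$. For $p\le e^B$, no other rule for selecting from the same cloud of proposals improves the exponent.

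For MTpCN, the worst-case gap is at most $e^{-B}$ for every $p$. If $\rho>1/2$ and $p\ge e^B$, it is exponentially smaller than the worst-case gap of pCN. It is always at least $c(1-\rho)e^{-3B/2-4\sqrt B}$, and the exponent $3/2$ is sharp as $\rho\to1$.

**Keywords:** multiproposal MCMC, preconditioned Crank–Nicolson, spectral gap, Holley–Stroock perturbation, Gaussian noise stability.

**MSC 2020 Classifications:** 65C40, 60J05, 60J22, 60E15

## 1 Introduction

Multiproposal Markov chain Monte Carlo methods evaluate many candidate states in parallel at each step. Two such methods have been designed for targets on a Hilbert space with a Gaussian reference measure: mpCN [GHKM24] and MTpCN [GHKM26]. The first mixing theorem for both is due to Carigi, Glatt-Holtz, Mondaini and Senn [CGMS26]. For a bounded Lipschitz potential it gives a convergence rate $\lambda<1$ that holds for every number of proposals.

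That theorem takes the same form for the two algorithms, and it does not show any gain from additional proposals. Its authors ask how the spectral gap depends on $p$ and $\rho$ [CGMS26, Section 6]. The relative merit of the two constructions is also left open in [GHKM26]. We study both questions in the worst case over the potentials covered by the theorem.

### 1.1 Background and Motivation

Let $B$ bound the oscillation of the potential. The Holley–Stroock argument [HS87] gives pCN a gap of at least $(1-\rho)e^{-B}$; see [KR26, Theorem 1]. The same comparison gives $(1-\rho^2)e^{-B}/2$ for mpCN and $(1-\rho)e^{-2B}$ for MTpCN. In the other direction, Pozza and Zanella [PZ24] showed that $p$ proposals improve on the corresponding single-proposal Metropolis chain by a factor of at most $p$.

Two limiting cases of mpCN are familiar. At $\rho=0$ it is iterated importance resampling, whose gap is at least $p/(p-1+2e^B)$ [ALV18]. At $p=\infty$ it is a rescaled proximal sampler, for which bounds are available under a Poincaré inequality [CCSW22] and for mixtures [CLY26]. The gaps of these two cases can be multiplied by the method of [QJW23]. Our results show that this product has the wrong exponent before saturation, even if the sharp bound at $p=\infty$ is used.

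For multiple-try Metropolis with random walk proposals, it is known that more tries can hurt [ML17, GMZ23, CPW25]. The cause is that the reference cloud reaches regions of higher density than the proposal cloud. Our examples for MTpCN use this mechanism. What is new is the sharp limit on the damage it can do when the potential is bounded.

### 1.2 Overview of the main results

Let $\mu_0=\mathcal N(0,\mathcal C)$ be a nondegenerate Gaussian measure on a separable Hilbert space $\mathcal X$ of dimension at least one. The target and the pCN proposal are
$$\mu(dx)\propto e^{-\Phi(x)}\mu_0(dx),\qquad Q(x,\cdot)=\mathcal N(\rho x,(1-\rho^2)\mathcal C),\qquad \rho\in(0,1).$$
Write $w\propto e^{-\Phi}$. From the state $x$, the two algorithms proceed as follows.

* **mpCN.** Draw $Z\sim Q(x,\cdot)$, and then $X_1,\dots,X_p$ independently from $Q(Z,\cdot)$. Move to one of $x,X_1,\dots,X_p$ with probabilities proportional to $w$.
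* **MTpCN.** Draw $X_1,\dots,X_p$ independently from $Q(x,\cdot)$, and select one of them, $Y$, with probabilities proportional to $w$. Draw $Z_1,\dots,Z_{p-1}$ independently from $Q(Y,\cdot)$. Accept $Y$ with probability $1\wedge\frac{\sum_l w(X_l)}{w(x)+\sum_l w(Z_l)}$.

We also allow the limiting kernels $p=\infty$, recalled in Section 2. For a $\mu$-invariant kernel $P$, put
$$\operatorname{gap}(P)=\inf_\varphi\frac{\langle\varphi,(I-P)\varphi\rangle_\mu}{\operatorname{Var}_\mu\varphi}.$$
For $B>0$, let $\Gamma^{\rm mp}_p(\rho,B)$ and $\Gamma^{\rm MT}_p(\rho,B)$ be the infima of the two gaps over all Lipschitz $\Phi$ with $\sup\Phi-\inf\Phi\le B$. For either algorithm, $1-\Gamma_p$ is the smallest $L^2_\mu$ convergence rate valid on this whole class (Remark 3.5). Set
$$\theta=1\wedge\frac{\log p}{B},\qquad \theta_c=\frac{(1-\rho^2)^2}{1+\rho^2}.$$

**Theorem 1.1.** *Fix $\rho\in(0,1)$, and let $B>0$ and $p\in\mathbb N\cup\{\infty\}$.*

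1. *Three regimes for mpCN. With an error constant depending only on $\rho$,*
$$\log\Gamma_p^{\rm mp}=-B\,F(\theta)+O(\log(2+B)).$$
*The function $F$ is given by (3.2). It equals $1-\theta$ on $[0,\theta_c]$, exceeds $\max\{1-\theta,\rho^2\}$ on $(\theta_c,1)$, and has $F(1)=\rho^2$.*
2. *Optimality of the selection rule. For $p\le e^B$, no $\mu$-invariant rule for choosing from the mpCN cloud has a smaller worst-case exponent.*
3. *No gain for MTpCN. With a universal $c>0$,*
$$c(1-\rho)e^{-3B/2-4\sqrt B}\le\Gamma^{\rm MT}_p\le e^{-B}.$$
4. *Exponential loss for MTpCN. If $\rho>1/2$ and $p\ge e^B$, then $\Gamma_p^{\rm MT}\le C(1+B)e^{-\kappa(\rho)B}$ with a universal $C$. Here $\kappa(\rho)>1$, and $\kappa(\rho)\to3/2$ as $\rho\to1$.*

For example, take $\rho=0.9$. On the exponential scale, the guaranteed gap of mpCN is linear in $p$ only up to about $e^{0.02B}$ proposals. Its total possible gain is $e^{0.19B}$, and reaching that gain takes $e^B$ proposals.

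### 1.3 Elements of the proofs

For mpCN, the worst target consists of two wells of depth $B$ on opposite half-spaces. The chain can leave a well by stepping onto the plateau between them or by jumping directly to the other well. The function $F$ comes from placing the wells so that these two routes are equally slow.

To show that no target is much worse, we use Borell's noise stability theorem [Bor85] together with the rearrangement arguments of Lorentz [Lor53] and Fan–Lorentz [FL54]. This bounds the flow between two sets of equal mass. The usual passage from isoperimetry to a gap, as in [ALPW24], is Cheeger's inequality, which would double the exponent. We avoid this loss with a level-set argument in which the mean of the cloud average serves as one extra vertex.

For MTpCN, we use the factorisation $Q=K^2$ into two half-steps. If the reference cloud typically has small weight, ordinary moves are accepted often enough. If it typically has large weight, the chain can move to the points that carry this weight. The two alternatives balance at weight $e^{B/2}$, which produces the exponent $3/2$.

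### 1.4 Organisation of the manuscript

Section 2 records the Dirichlet forms and the Gaussian inequalities we use. Section 3 states the results in full, and Section 4 proves them. Section 5 lists what remains open. The preliminary lemmas are proved in Appendix A.

## 2 Preliminaries

Throughout, we write
$$s=\sqrt{1-\rho^2},\qquad k=\rho/s,\qquad M=e^B,\qquad \varepsilon=1/M,\qquad \eta=1/(p+1),$$
with $\eta=0$ if $p=\infty$. We normalise the weight so that $1\le w\le M$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and let $\Psi(t)=\gamma((t,\infty))$. The function $\Psi$ is log-concave. For $t\ge0$ it satisfies $\Psi(t)\le e^{-t^2/2}$ and $\Psi(t)\asymp e^{-t^2/2}/(1+t)$. We fix a continuous linear functional $\xi$ on $\mathcal X$ whose law under $\mu_0$ is $\gamma$.

### 2.1 Multiproposal pCN

Put $\bar Q(z,dy)=w(y)Q(z,dy)/Qw(z)$. The limiting kernel $\infty$-pCN draws $Z\sim Q(x,\cdot)$ and then moves according to $\bar Q(Z,\cdot)$.

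Let $Z\sim\mu_0$, and given $Z$ let $X_0,X_1,\dots$ be independent with law $Q(Z,\cdot)$. Define the random probability measure
$$\nu=\eta\sum_{j=0}^p\delta_{X_j}\quad(p<\infty),\qquad \nu=Q(Z,\cdot)\quad(p=\infty).$$
In both cases $\mathbb E\nu=\mu_0$.

**Lemma 2.1.** *The mpCN kernel $P$ is a positive operator on $L^2_\mu$. For bounded $\varphi$, put $m=\nu(w\varphi)/\nu(w)$. Then*
$$\mu_0(w)\langle\varphi,(I-P)\varphi\rangle_\mu=\mathcal D^{\rm mp}_p(\varphi):=\mathbb E\,\nu\big(w(\varphi-m)^2\big),$$
*and $\operatorname{Var}m\le 2s^{-2}\,\mathcal D^{\rm mp}_p(\varphi)$.*

### 2.2 Multiple Try pCN

The limiting kernel $\infty$-MTpCN proposes $y\sim\bar Q(x,\cdot)$ and accepts with probability $1\wedge Qw(x)/Qw(y)$.

Given $x$ and $y$, take independent $X_l\sim Q(x,\cdot)$ and $Z_l\sim Q(y,\cdot)$, and set
$$W_x=\frac1p\Big(w(y)+\sum_{l=1}^{p-1}w(X_l)\Big),\qquad W_y=\frac1p\Big(w(x)+\sum_{l=1}^{p-1}w(Z_l)\Big).$$
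For $p=\infty$, set $W_x=Qw(x)$ and $W_y=Qw(y)$. Define the symmetric function
$$a(x,y)=w(x)w(y)\,\mathbb E\big[(W_x\vee W_y)^{-1}\big].$$

**Lemma 2.2.** *Let $P$ be the MTpCN kernel and let $(X,Y)\sim\mu_0(dx)Q(x,dy)$. Then*
$$\mu_0(w)\langle\varphi,(I-P)\varphi\rangle_\mu=\mathcal D^{\rm MT}_p(\varphi):=\tfrac12\,\mathbb E\big[a(X,Y)(\varphi(X)-\varphi(Y))^2\big].$$
*The spectrum of $P$ lies in $[-1+e^{-B},1]$, and*
$$a(x,y)\ge\frac{w(x)w(y)}{M},\qquad a(x,y)\ge\frac1{2+Qw(x)+Qw(y)}.\tag{2.1}$$
*If $Q(y,\{w\ge h\})\ge\delta>0$ for some $h\in[1,M]$, and $(p-1)\delta\ge8B$, then*
$$a(x,y)\le\frac{5\,w(x)w(y)}{\delta h}\qquad\text{for all }x.\tag{2.2}$$

### 2.3 Gaussian inequalities

**Lemma 2.3.** *The infima $\Gamma_p^{\rm mp}$ and $\Gamma_p^{\rm MT}$ do not change if all Borel weights $1\le w\le M$ are allowed. To prove a dimension-free lower bound on them, it suffices to treat bounded $\varphi$ and the standard Gaussian measure $\mu_0$ on $\mathbb R^d$.*

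In this finite-dimensional setting we use the following known facts.

* **(G1)** Noise stability ([Bor85]; in functional form, [MN15, Theorem 1.2]). If $f,h:\mathbb R^d\to[0,1]$ have means $\Psi(R)$ and $\Psi(t)$, then
$$\int h\,Qf\,d\mu_0\le\int_t^\infty\Psi\Big(\frac{R-\rho z}{s}\Big)\gamma(dz).$$
* **(G2)** Isoperimetry [Bor75]. If $\mu_0(A)\ge\Psi(t)$, then the $r$-neighbourhood of $A$ has measure at least $\Psi(t-r)$.
* **(G3)** Smoothing [BL96]. If $0\le f\le1$, then $\Psi^{-1}(Qf)$ is $k$-Lipschitz or identically $\pm\infty$.

We also use the Gaussian Poincaré inequality $\operatorname{Var}_{\mu_0}f\le\int|\nabla f|^2d\mu_0$. Finally, $Q$ is a positive self-adjoint operator on $L^2_{\mu_0}$, with norm $\rho$ on centred functions.

## 3 Main Results

The first result reduces the worst case for mpCN to a one-dimensional problem. For $R\ge0$ and $\alpha,\beta\in[0,1]$, put
$$q_\pm(z)=\Psi\Big(\frac{R\mp\rho z}{s}\Big),\qquad J(\alpha,\beta)=\frac{\alpha(\beta+\varepsilon)}{\alpha+\beta+\varepsilon+\eta},$$
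and define
$$\Lambda=\inf_{R\ge0}\frac1{\Psi(R)}\int J(q_+,q_-)\,d\gamma.$$

**Theorem 3.1.** *For all $\rho\in(0,1)$, $B>0$ and $p\in\mathbb N\cup\{\infty\}$,*
$$\frac{1-\rho^2}{384}\,\Lambda\le\Gamma^{\rm mp}_p(\rho,B)\le6\Lambda.$$

To evaluate $\Lambda$, let $u_*$ be the positive solution of
$$(1+\rho^2)u^2=1+\rho^{-2}\big(\sqrt\theta-s^2u\big)_+^2,\tag{3.1}$$
and set
$$F(\theta)=(1+\rho^2)u_*^2-\theta.\tag{3.2}$$

The left side of (3.1) minus the right side is strictly increasing in $u$. It equals $\theta-1$ at $u=\sqrt\theta$. At $u=1$ it is nonnegative, and it vanishes there only if $\theta=1$. Thus $u_*$ is unique, lies in $[\sqrt\theta,1]$, and is less than $1$ when $\theta<1$.

The positive part in (3.1) vanishes at $u_*$ exactly when $\theta\le\theta_c$, and then $F=1-\theta$. For $\theta>\theta_c$,
$$F=1-\theta+\frac{(\sqrt\theta-s^2u_*)^2}{\rho^2}=1-s^2u_*^2+\frac{(u_*-\sqrt\theta)^2}{k^2}.\tag{3.3}$$
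The second equality is an algebraic identity, valid with any $u$ in place of $u_*$. These formulas give the properties of $F$ stated in Theorem 1.1.

**Theorem 3.2.** *Let $\rho\in(0,1)$ and $B>0$. The following hold with constants depending only on $\rho$.*

* *(a) For every $p\in\mathbb N\cup\{\infty\}$,*
$$(1+B)^{-1}e^{-BF(\theta)}\lesssim\Gamma_p^{\rm mp}\lesssim(1+B)^{1/2}e^{-BF(\theta)}.$$
* *(b) If $p\le\big(e^B/(1+B)\big)^{\theta_c}$, then $\Gamma^{\rm mp}_p\asymp pe^{-B}$.*
* *(c) If $e^B\le p\le\infty$, then $\Gamma_p^{\rm mp}\asymp(1+B)^{\rho^2-1/2}e^{-\rho^2B}$.*

The loss of linearity at $\theta_c$ cannot be repaired by changing the acceptance probabilities.

**Theorem 3.3.** *Let $\rho\in(0,1)$, $B>0$ and $1\le p\le e^B$. There is a Lipschitz potential of oscillation $B$ with the following property. Let $P$ be any $\mu$-invariant kernel, reversible or not, that draws the mpCN cloud and then moves to one of $x,X_1,\dots,X_p$. Then*
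$$\operatorname{gap}(P)\le C(\rho)(1+B)^{1/2}e^{-BF(\theta)}.$$

We turn to the multiple-try algorithm.

**Theorem 3.4.** *There are universal constants $c,C>0$ such that the following hold for $\rho\in(0,1)$, $B>0$ and $p\in\mathbb N\cup\{\infty\}$.*

* *(a) We have*
$$\max\Big\{c(1-\rho)e^{-3B/2-4\sqrt B},\ \tfrac12e^{-B}\,\Gamma^{\rm mp}_\infty\Big\}\le\Gamma^{\rm MT}_p\le e^{-B}.$$
*A single potential, with arbitrarily small Lipschitz constant, gives the upper bound for all $p$.*
* *(b) If $\rho\ge1/2$ and $p\ge e^B$, then*
$$\Gamma_p^{\rm MT}\le C(1+B)e^{-\kappa(\rho)B},\qquad\kappa(\rho)=1+\frac{2\rho-1}{1+2\rho-\rho^2}.$$
* *(c) If $B\ge2$, $1-\rho^2\le1/B$ and $p\ge52B$, then $\Gamma_p^{\rm MT}\le Ce^{-B-B^{2/3}/16}$.*

By (a) and (b), $3/2$ is the infimum of the numbers $r$ such that, for each $\rho$, a bound $\Gamma_p^{\rm MT}\ge c(\rho)e^{-rB}$ holds for all $p$ and $B$.

Part (c) shows that a loss occurs without exponentially many tries. When $1-\rho^2=1/B$, pCN has gap at least $e^{-B}/(2B)$ on every target in the class. Using $\lceil52B\rceil$ tries already costs a factor that is superpolynomial in $B$ in the worst case.

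**Remark 3.5.** The mpCN kernel is positive. The spectrum of MTpCN stays at distance at least $e^{-B}\ge\Gamma^{\rm MT}_p$ from $-1$. Hence, for both algorithms, $1-\Gamma_p$ is the supremum over the class of the norm of $P$ on centred functions in $L^2_\mu$. This norm is the quantity bounded by $\lambda$ in [CGMS26, Theorem 1.1].

**Remark 3.6.** It is left open in [CGMS26] whether the contraction theorem for $\infty$-MTpCN extends to unbounded Lipschitz potentials. It does not. For $\Phi=\xi$, the proposal has $\xi(y)\sim\mathcal N(\rho\xi(x)-s^2,s^2)$ and is accepted with probability $1\wedge e^{-\rho(\xi(x)-\xi(y))}$. The mean acceptance probability tends to $0$ as $\xi(x)\to\infty$. Testing with the indicators of $\{\xi>R\}$ shows that the gap is zero. Wasserstein contraction would imply a positive gap [CGMS26, Theorem 3.6 and its proof]. An analogous result for random walk proposals is [CPW25, Proposition 17].

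## 4 Proofs of the main results

### 4.1 Proofs for multiproposal pCN

#### 4.1.1 Reduction to two half-spaces

For the lower bound we work on $\mathbb R^d$, as Lemma 2.3 allows.

**Proposition 4.1.** *If $f,g:\mathbb R^d\to[0,1]$ both have mean $\Psi(R)$, then*
$$\int J(Qf,Qg)\,d\mu_0\ge\int J(q_+,q_-)\,d\gamma.$$

*Proof.* With $\sigma=\alpha+\beta+\varepsilon+\eta$, we have
$$\partial_\alpha J=\frac{\beta+\varepsilon}{\sigma}\cdot\frac{\beta+\varepsilon+\eta}{\sigma},\qquad \partial_\beta J=\frac{\alpha}{\sigma}\cdot\frac{\alpha+\eta}{\sigma}.$$
Each partial derivative is nonincreasing in its own variable and nondecreasing in the other.

Let $\alpha_0$ be a nondecreasing function on $\mathbb R$ whose law under $\gamma$ is that of $Qf$. Let $\beta_0$ be a nonincreasing function with the law of $Qg$. For all $\alpha,\beta$,
$$\mu_0(Qf>\alpha,\,Qg>\beta)\ge\big(\mu_0(Qf>\alpha)+\mu_0(Qg>\beta)-1\big)_+=\gamma(\alpha_0>\alpha,\,\beta_0>\beta).$$
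Since $J(\alpha,\beta)=J(\alpha,0)+\int_0^\alpha\!\int_0^\beta\partial_\alpha\partial_\beta J$ and $\partial_\alpha\partial_\beta J\ge0$, it follows that
$$\int J(Qf,Qg)\,d\mu_0\ge\int J(\alpha_0,\beta_0)\,d\gamma.$$

Next, $\int_t^\infty\alpha_0\,d\gamma$ is the supremum of $\int h\,Qf\,d\mu_0$ over all $0\le h\le1$ of mean $\Psi(t)$. By (G1), $\int_t^\infty(q_+-\alpha_0)\,d\gamma\ge0$ for every $t$, with equality at $t=-\infty$. Therefore $\int H\,(q_+-\alpha_0)\,d\gamma\le0$ for every bounded nonincreasing $H$. By reflection, $\int H\,(q_--\beta_0)\,d\gamma\le0$ for every bounded nondecreasing $H$.

For $r\in[0,1]$, put $\alpha_r=(1-r)\alpha_0+rq_+$ and $\beta_r=(1-r)\beta_0+rq_-$. As functions of $z$, $\partial_\alpha J(\alpha_r,\beta_r)$ is nonincreasing and $\partial_\beta J(\alpha_r,\beta_r)$ is nondecreasing. Hence $\frac{d}{dr}\int J(\alpha_r,\beta_r)\,d\gamma\le0$. Comparing $r=0$ with $r=1$ finishes the proof. ∎

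**Proposition 4.2.** *If $0\le f,g\le M$, $fg=0$ and $\mu_0(f)=\mu_0(g)$, then*
$$\mathbb E\big[\nu(f)\wedge(\nu(g)+1)\big]\ge\tfrac14\Lambda\,\mu_0(f).$$

*Proof.* We may assume $\mu_0(f)>0$. Since $f+g\le M$, we can write $\mu_0(f)=M\Psi(R)$ with $R\ge0$. Let $\mathbb E'$ denote expectation given $Z$, and put
$$\alpha=\frac{Qf(Z)}M,\quad \beta=\frac{Qg(Z)}M,\quad T=\nu(f)(\nu(g)+1),\quad S=\nu(f)+\nu(g)+1.$$
The minimum in the statement is at least $T/S$. If $p=\infty$, then $T/S=MJ(\alpha,\beta)$.

If $p<\infty$, then $fg=0$ gives
$$T=\eta^2\sum_{i\ne j}f(X_i)g(X_j)+\eta\sum_if(X_i),$$
so
$$\mathbb E'T=(1-\eta)M^2\alpha\beta+M\alpha\ge\tfrac12M^2\alpha(\beta+\varepsilon).$$
Each term of $T$ involves at most two of the points. These contribute at most $2\eta M$ to $S$, and the other points are conditionally independent of them. Thus
$$\mathbb E'[TS]\le M(\alpha+\beta+\varepsilon+2\eta)\,\mathbb E'T.$$
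By Cauchy–Schwarz,
$$\mathbb E'[T/S]\ge\frac{(\mathbb E'T)^2}{\mathbb E'[TS]}\ge\frac M4J(\alpha,\beta).$$
Now integrate over $Z$ and apply Proposition 4.1 to $f/M$ and $g/M$. ∎

*Proof of Theorem 3.1.* **Lower bound.** Let $\varphi$ be bounded with $\mu$-median $0$. Take $m$ as in Lemma 2.1, and put $\bar m=\mathbb Em$. For $t>0$, define the random variable
$$L_t=\nu\big(w\mathbf 1_{|\varphi-m|\ge t/4}\big)+\mathbf 1_{|m-\bar m|\ge t/4}.$$
Let $f=w\mathbf 1_{\varphi>t}$ and $g=rw\mathbf 1_{\varphi\le0}$. Since $0$ is a median, we can choose $r\in[0,1]$ so that $\mu_0(g)=\mu_0(f)$. There are two cases.

* If $\bar m\le t/2$, then $L_t\ge\nu(f)$ on $\{m\le3t/4\}$, and $L_t\ge\nu(g)+1$ on $\{m>3t/4\}$.
* If $\bar m>t/2$, then $L_t\ge\nu(g)$ on $\{m\ge t/4\}$, and $L_t\ge\nu(f)+1$ on $\{m<t/4\}$.

In either case, Proposition 4.2 gives $\mathbb EL_t\ge\frac14\Lambda\,\mu_0(w\mathbf 1_{\varphi>t})$. Replacing $\varphi$ by $-\varphi$ does not change $L_t$. Hence
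$$\Lambda\,\mu_0(w\mathbf 1_{|\varphi|>t})\le8\,\mathbb EL_t.$$
Integrate against $2t\,dt$ and use Lemma 2.1:
$$\Lambda\,\mu_0(w\varphi^2)\le128\big(\mathcal D^{\rm mp}_p(\varphi)+\operatorname{Var}m\big)\le384\,s^{-2}\,\mathcal D^{\rm mp}_p(\varphi).$$
The lower bound follows because $\mu_0(w)\operatorname{Var}_\mu\varphi\le\mu_0(w\varphi^2)$.

**Upper bound.** Take the double well
$$w=M\ \text{ on }\{|\xi|>R\},\qquad w=1\ \text{ elsewhere}.\tag{4.1}$$
Let $A=\{\xi>R\}$. By symmetry $\mu(A)\le1/2$, so $\mu_0(w)\operatorname{Var}_\mu\mathbf 1_A\ge M\Psi(R)/2$.

Put $U=M\nu(A)$ and $V=\nu(w\mathbf 1_{A^c})\le1+M\nu(\xi<-R)$. Then $\mathcal D_p^{\rm mp}(\mathbf 1_A)=\mathbb E[UV/(U+V)]$. The integrand is at most $U$ and at most $V$. For finite $p$ it is also at most $UV/(\eta M)$, because $U>0$ forces $U\ge\eta M$. Its conditional expectation given $Z$ is therefore at most
$$M\min\Big\{q_+,\ q_-+\varepsilon,\ \frac{q_+(q_-+\varepsilon)}\eta\Big\}\le3MJ(q_+,q_-).$$
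Integrating over $Z$ and optimising over $R$ gives $\Gamma_p^{\rm mp}\le6\Lambda$. ∎

#### 4.1.2 The three regimes

In this subsection, implicit constants depend only on $\rho$. Let $N=(p+1)\wedge M$, so that $e^{\theta B}\le N\le2e^{\theta B}$. Write $b=R/s$, so that $q_\pm(z)=\Psi(b\mp kz)$. The two routes out of a well are measured by
$$G(R)=\frac{\varepsilon}{\Psi(R)}\int(1\wedge Nq_+)\,d\gamma,\qquad D(R)=\frac1{\Psi(R)}\int\min\Big\{q_+,q_-,\frac{q_+q_-}\eta\Big\}\,d\gamma.$$

**Lemma 4.3.** *For every $R\ge0$,*
$$\tfrac13\big(G(R)\wedge D(R)\big)\le\Lambda\le G(R)+D(R).$$

*Proof.* The function $j(t)=\alpha t/(\alpha+t+\eta)$ is increasing and subadditive. It lies between $\frac13\min\{\alpha,t,\alpha t/\eta\}$ and $\min\{\alpha,t,\alpha t/\eta\}$. Since $J(\alpha,\beta)=j(\beta+\varepsilon)$, the ratio minimised in the definition of $\Lambda$ lies between $\frac13(G\vee D)$ and $G+D$. It remains to show that $G$ is nondecreasing and $D$ is nonincreasing.

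Let $X_R$ have law $\gamma$ conditioned on $(R,\infty)$, and let $\zeta\sim\gamma$ be independent of it. Then $q_+\,d\gamma/\Psi(R)$ is the law of $Z_R=\rho X_R+s\zeta$. Hence
$$G=\varepsilon\,\mathbb E\Big[N\wedge\frac1{q_+(Z_R)}\Big],\qquad q_+(Z_R)=\Psi\Big(sR-\frac{\rho^2}s(X_R-R)-\rho\zeta\Big).\tag{4.2}$$
By log-concavity of $\Psi$, the overshoot $X_R-R$ is stochastically decreasing in $R$. So $G$ is nondecreasing.

Likewise, $D$ is the expectation of $\min\{1,\,q_-/q_+,\,q_-/\eta\}$ at $z=Z_R$. This function is nonincreasing in $z$. It is also nonincreasing in $R$: the ratio $q_-/q_+$ matters only for $z\ge0$, where it decreases in $b$ by log-concavity. Since $Z_R$ is stochastically increasing in $R$, the function $D$ is nonincreasing. ∎

**Lemma 4.4.** *Let $u\in[\sqrt\theta,1]$ and $R=su\sqrt{2B}$. Put*
$$E_1=1-\theta+\rho^{-2}(\sqrt\theta-s^2u)_+^2,\qquad E_2=(1+\rho^2)u^2-\theta.$$
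*Then*
$$(1+B)^{-1}\lesssim e^{BE_1}G\lesssim(1+B)^{1/2},\qquad(1+B)^{-1}\lesssim e^{BE_2}D\lesssim1.$$
*If $s^2u\ge\sqrt\theta$, then $G\asymp e^{-BE_1}$.*

*Proof.* **Estimate of $D$.** We have $q_+\wedge q_-\le\Psi(b)$, and log-concavity gives $q_+q_-\le\Psi(b)^2$. For $|z|\le1/(1+b)$ we have $q_\pm\gtrsim\Psi(b)$. Since $\Psi(b)/\Psi(sb)\asymp e^{-\rho^2b^2/2}$, for every $b\ge0$ we obtain
$$\frac1{1+b}\lesssim\frac{D}{e^{-\rho^2b^2/2}\,\big(1\wedge\Psi(b)/\eta\big)}\lesssim1.\tag{4.3}$$
Now $b=u\sqrt{2B}$. If $p\le M$, then $1\wedge\Psi(b)/\eta\asymp e^{(\theta-u^2)B}/(1+b)$. If $p>M$, then $\theta=u=1$ and $(1+b)^{-1}\lesssim1\wedge\Psi(b)/\eta\le1$. This gives the bounds on $D$.

**Estimate of $G$ when $s^2u\ge\sqrt\theta$.** By (4.2), $G\le\varepsilon N$. The event $\{X_R-R\le1,\ \zeta\le-k\}$ has probability bounded below uniformly in $R$. On this event,
$$q_+(Z_R)\le\Psi(sR)\le e^{-\theta B}\le2/N.$$
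Thus $G\asymp\varepsilon N\asymp e^{-(1-\theta)B}$.

**Estimate of $G$ when $s^2u<\sqrt\theta$.** Put $z_0=(b-\sqrt{2\theta B})/k\ge0$ and $I=\int(1\wedge Nq_+)\,d\gamma$. For $z\ge z_0$,
$$Nq_+(z)\ge N\Psi(\sqrt{2\theta B})\gtrsim(1+B)^{-1/2}.$$
Hence $I\gtrsim(1+B)^{-1}e^{-z_0^2/2}$. In the other direction,
$$I\le\Psi(z_0)+\int_{-\infty}^{z_0}e^{\ell(z)}dz,\qquad \ell(z)=\theta B-\tfrac12(b-kz)^2-\tfrac12z^2.$$
Here $\ell(z_0)=-z_0^2/2$ and $\ell''=-s^{-2}$, while
$$\ell'(z_0)=\frac{\sqrt{2B}\,(\sqrt\theta-s^2u)}{ks^2}>0.$$
Therefore $I\lesssim e^{-z_0^2/2}$.

Finally, $1\le e^{-R^2/2}/\Psi(R)\lesssim(1+B)^{1/2}$. The identity in (3.3) gives $B+(z_0^2-R^2)/2=BE_1$, and the bounds on $G=\varepsilon I/\Psi(R)$ follow. ∎

*Proof of Theorem 3.2.* By Theorem 3.1 and Lemma 4.3, for every $R\ge0$,
$$G(R)\wedge D(R)\lesssim\Gamma_p^{\rm mp}\lesssim G(R)+D(R).$$

(a) Apply Lemma 4.4 with $u=u_*$. Equation (3.1) says exactly that $E_1=E_2=F(\theta)$.

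(b) Here $\theta\le\theta_c$. The choice $u=(1+\rho^2)^{-1/2}$ gives $G+D\lesssim pe^{-B}$. The choice $u=\sqrt\theta/s^2$ gives $G\asymp pe^{-B}$ and
$$D\gtrsim(1+B)^{-1}p^{1-1/\theta_c}\ge pe^{-B}.$$

(c) Here $N=M$ and $\eta\le\varepsilon$. Choose $b\ge0$ with $\Psi(b)=(1+b)\varepsilon/2$. Then $e^{-b^2/2}\asymp(1+b)^2\varepsilon$ and $(1+b)^2\asymp1+B$. For $z\ge0$ we have $Nq_+\ge1/2$, so
$$G\asymp\frac{\varepsilon}{\Psi(sb)}\asymp\frac{e^{-\rho^2b^2/2}}{1+b}\asymp(1+B)^{\rho^2-1/2}e^{-\rho^2B}.$$
By (4.3), $D\gtrsim G$. Also $D\lesssim G$, because $\Psi(b+t)\le e^{-bt}\Psi(b)$ for $t\ge0$, and therefore
$$\int(q_+\wedge q_-)\,d\gamma=2\int_0^\infty\Psi(b+kz)\,\gamma(dz)\lesssim\frac{\Psi(b)}{1+b}.\qquad∎$$

*Proof of Theorem 3.3.* Let $R=su_*\sqrt{2B}$, $A=\{\xi>R\}$ and
$$\log w=B\min\{1,\,(1+R)(|\xi|-R)_+\}.$$
Then $\mu(A)\le1/2$ and $\mu_0(w\mathbf 1_A)\ge M\Psi\big(R+\frac1{1+R}\big)\gtrsim M\Psi(R)$.

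By invariance, the stationary flow out of $A$ equals the flow into $A$. A move into $A$ requires some proposal to lie in $A$. In the notation of Section 2.1, and by reversibility of $Q$,
$$\begin{aligned}\mu_0(w)\langle\mathbf 1_A,(I-P)\mathbf 1_A\rangle_\mu&\le\mathbb E\big[w(X_0);\ X_0\notin A,\ X_j\in A\text{ for some }1\le j\le p\big]\\&\le\int(1+Mq_-)(1\wedge pq_+)\,d\gamma\\&\le M\Psi(R)G(R)+Mp\,\Psi(b)^2.\end{aligned}$$
The last line uses $p\le N$. Now $p\,\Psi(b)^2/\Psi(R)\lesssim e^{-BF(\theta)}$, and Lemma 4.4 bounds $G(R)$. ∎

### 4.2 Proofs for Multiple-Try pCN

In this subsection all constants are universal, and $(X,Y)\sim\mu_0(dx)Q(x,dy)$.

#### 4.2.1 Lower bounds on the gap

Work on $\mathbb R^d$ with bounded $\varphi$. Let $K_z=\mathcal N(\sqrt\rho\,z,(1-\rho)I)$, which is the pCN proposal with parameter $\sqrt\rho$. We realise $(X,Y)$ by drawing $Z\sim\mu_0$ and then $X,Y$ independently from $K_Z$.

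Define the local energies
$$\mathcal E(x)=\int a(x,y)(\varphi(x)-\varphi(y))^2\,Q(x,dy),$$
$$H(z)=K_z(\mathcal E)+\iint a(x,y)(\varphi(x)-\varphi(y))^2\,K_z(dx)K_z(dy).$$
Then $\mu_0(H)=4\mathcal D_p^{\rm MT}(\varphi)$. Define also the local quantiles and their range,
$$t(z,v)=\inf\{t:K_z(\varphi\le t)\ge\Psi(-v)\},\qquad\Delta(z)=t(z,1)-t(z,-1).$$
The sets $A_+=\{\varphi\ge t(z,1)\}$ and $A_-=\{\varphi\le t(z,-1)\}$ each have $K_z$-measure at least $\Psi(1)>0.15$.

**Proposition 4.5.** *For every $z$, we have $\Delta(z)^2\le Ce^{B/2+4\sqrt B}H(z)$.*

*Proof.* Let $\tau$ be the midpoint of $t(z,-1)$ and $t(z,1)$. Put
$$f_+=w\mathbf 1_{\varphi>\tau},\qquad f_-=w\mathbf 1_{\varphi\le\tau},\qquad S_\pm=\{Qf_\pm<M\Psi(\sqrt B)\}.$$

Suppose first that $K_z(S_+)\le0.05$. Then $K_z(A_-\setminus S_+)\ge0.1$. For $x$ in this set, the first bound in (2.1) gives
$$\mathcal E(x)\ge\frac{Qf_+(x)}{M}\cdot\frac{\Delta^2}4\ge\Psi(\sqrt B)\,\frac{\Delta^2}4.$$
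This proves the claim. The case $K_z(S_-)\le0.05$ is symmetric.

Otherwise, both $S_+$ and $S_-$ have measure greater than $0.05>\Psi(1.65)$. By (G2), their neighbourhoods of radius $4\sqrt{1-\rho}$ each have $K_z$-measure at least $\Psi(-2.35)>0.99$. Let $O$ be the intersection of these two neighbourhoods. Since $k\sqrt{1-\rho}\le1$, (G3) gives
$$Qw=Qf_++Qf_-\le2M\Psi(\sqrt B-4)\le2e^{B/2+4\sqrt B}\qquad\text{on }O.$$
By the second bound in (2.1), $a\ge\frac16e^{-B/2-4\sqrt B}$ on $O\times O$. Both $A_+\cap O$ and $A_-\cap O$ have measure at least $0.13$. Restricting the double integral in $H(z)$ to their product proves the claim. ∎

*Proof of the lower bounds in Theorem 3.4(a).* Let
$$\psi(z)=\int_{-1/2}^{1/2}t(z,v)\,dv,\qquad k'=\sqrt{\rho/(1-\rho)}.$$
Apply (G3), with parameter $\sqrt\rho$, to the indicators of the sets $\{\varphi\le t\}$. With $h=k'|z-z'|$, this gives
$$t(z,v-h)\le t(z',v)\le t(z,v+h).$$
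For $h\le1/2$, integration in $v$ yields $|\psi(z')-\psi(z)|\le h\Delta(z)$. So $\psi$ is Lipschitz, with $|\nabla\psi|\le k'\Delta$ almost everywhere. The Poincaré inequality and Proposition 4.5 now give
$$\operatorname{Var}_{\mu_0}\psi\le\frac{C}{1-\rho}\,e^{B/2+4\sqrt B}\,\mathcal D^{\rm MT}_p(\varphi).$$

We have $t(z,-1)\le\psi(z)\le t(z,1)$. So for each $x$, the inequality $|\varphi(x)-\varphi(y)|\ge|\varphi(x)-\psi(z)|$ holds either for all $y\in A_+$ or for all $y\in A_-$. Together with (2.1), this gives
$$\mathbb E\big[w(X)(\varphi(X)-\psi(Z))^2\big]\le7\,\mathbb E\big[w(X)(\varphi(X)-\varphi(Y))^2\big]\le14M\,\mathcal D_p^{\rm MT}(\varphi).$$
Consequently,
$$\mu_0(w)\operatorname{Var}_\mu\varphi\le\mathbb E\big[w(X)(\varphi(X)-\mu_0(\psi))^2\big]\le28M\,\mathcal D^{\rm MT}_p(\varphi)+2M\operatorname{Var}_{\mu_0}\psi.$$
This proves the first lower bound.

For the second, (2.1) gives
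$$2M\,\mathcal D_p^{\rm MT}(\varphi)\ge\mathbb E\big[w(Y)(\varphi(Y)-\varphi(X))^2\big]\ge\mathcal D^{\rm mp}_\infty(\varphi).$$
The last step holds because, given $X$, the weighted mean minimises the weighted squared error. ∎

#### 4.2.2 Slow targets

*Proof of the upper bound in Theorem 3.4(a).* Take $w=e^{B-\Phi}$, where
$$\Phi=B\sin^2\Big(\frac{\pi\log(\xi\vee R)}{2\log\rho}\Big).$$
The Lipschitz constant of $\Phi$ tends to $0$ as $R\to\infty$. Fix $R>0$, and let $A_j=\{\rho^{-2j}\le\xi\le\rho^{-2j}+1\}$.

The following limits hold in probability as $j\to\infty$, uniformly over $x\in A_j$. First, $w(x)\to M$. A point $y$ drawn from $Q(x,\cdot)$ has $\rho^{2j-1}\xi(y)\to1$, so $w(y)\to1$. In the same way, a further point drawn from $Q(y,\cdot)$ has weight tending to $M$.

Thus $W_y\to M$ for every $p$. The acceptance probability at $x$, which is $\mathbb E[w(y)/(W_x\vee W_y)]$, tends to $1/M$. Since $\mu(A_j)\to0$, the test functions $\mathbf 1_{A_j}$ give $\operatorname{gap}(P)\le1/M$. ∎

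*Proof of Theorem 3.4(b).* Use the double well (4.1) with $R=sb$, where
$$\frac{b^2}2=\frac{B}{1+2\rho-\rho^2}\le\frac{4B}7.$$
By (a), we may assume that $B$ exceeds a universal constant. Then $(p-1)\Psi(b)\ge8B$.

Let $A=\{\xi>0\}$. We have $\mu_0(w)\operatorname{Var}_\mu\mathbf 1_A\ge M\Psi(sb)/2$ and
$$\mathcal D_p^{\rm MT}(\mathbf 1_A)=\mathbb E\big[a(X,Y);\ \xi(X)>0\ge\xi(Y)\big].$$
For every $y$ we have $Q(y,\{w=M\})\ge\Psi(b)$. If $y$ is in a well, this improves to $\Psi((1-\rho)b)$. Split the crossing event according to how many of $X,Y$ lie in a well, and apply (2.2) with $h=M$:

| Points in a well | Bound on $a(X,Y)$ | Bound on the probability |
|---|---|---|
| none | $5/(M\Psi(b))$ | $1$ |
| one | $5/\Psi((1-\rho)b)$ | $2\,\mathbb P(\xi(X)-\rho\xi(Y)>R)\le2e^{-b^2/2}$ |
| both | $5M/\Psi((1-\rho)b)$ | $\mathbb P(\xi(X)-\xi(Y)>2R)\le e^{-(1+\rho)b^2}$ |

Dividing by $M\Psi(sb)/2$ gives
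$$\operatorname{gap}(P)\le C(1+b)^2\Big(e^{-2B+(2-\rho^2)b^2/2}+e^{-B-(2\rho-1)b^2/2}+e^{-2\rho b^2}\Big).$$
Since $\kappa(\rho)B=(4\rho-\rho^2)b^2/2$, the first two terms in the bracket equal $e^{-\kappa(\rho)B}$, and the third is smaller. ∎

*Proof of Theorem 3.4(c).* Here $\rho^2\ge1/2$ and $s\sqrt B\le1$. Let $n=\lfloor B^{1/3}\rfloor$ and $R=s(n+2\sqrt B)/\rho$, so that $ns<R<5$. We place a staircase in front of one of the wells:
$$w=\begin{cases}M,&\xi<0\ \text{ or }\ \xi>R,\\ M^{1-j/n},&(j-1)s\le\xi<js,\quad 1\le j\le n,\\ 1,&ns\le\xi\le R.\end{cases}$$
For $A=\{\xi\ge ns\}$, we have $\mu(A)\le1/2$ and $\mu_0(w\mathbf 1_A)\ge M\Psi(5)$.

Suppose that $y$ lies on step $j$. Then $Q(y,\{\xi<(j-1)s\})\ge\Psi(1)$, and $w\ge M^{1/n}w(y)$ on that set. Since $(p-1)\Psi(1)\ge8B$, (2.2) gives $a(x,y)\le32M^{-1/n}w(x)$. If instead $\xi(y)<0$, then (2.2) with $\delta=1/2$ and $h=M$ gives $a(x,y)\le10\,w(x)$.

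A move out of $A$ either starts in $\{\xi>R\}$, or goes from the plateau to a step, or goes from the plateau to $\{\xi<0\}$. Adding the three contributions,
$$\mathcal D^{\rm MT}_p(\mathbf 1_A)\le32M\Psi(2\sqrt B)+32M^{-1/n}+10\Psi(\rho n)\le74\,e^{-B^{2/3}/16}.$$
The last step uses $B^{1/3}/2\le n\le B^{1/3}$. Dividing by $M\Psi(5)/2$ completes the proof. ∎

## 5 Summary and Outlook

For mpCN at fixed $\rho$, we have determined the best gap that can be guaranteed from the oscillation of the potential. The answer holds up to polynomial factors for all $p$, and up to constants in the two outer ranges of Theorem 3.2. For MTpCN, additional tries never improve the worst-case exponent, and they can raise it from $1$ to nearly $3/2$.

We have not determined the exponent of MTpCN at a fixed $\rho$. For $p\ge e^B$, our bounds place it between $\max\{1,\kappa(\rho)\}$ and $1+\min\{\rho^2,1/2\}$.

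All of these results concern the worst case. They do not give the best $\rho$ for a particular posterior, and they do not rule out better guarantees under convexity or a bound on the Lipschitz constant. The exception is the bound $e^{-B}$ for MTpCN, which persists however small the Lipschitz constant is.

## A Additional proofs

*Proof of Lemma 2.1.* In stationarity, consider the current state, the intermediate point and the cloud. By reversibility of $Q$, their joint law has density $w(X_0)/\mu_0(w)$ with respect to the law of $(X_0,Z,X_1,\dots,X_p)$. By exchangeability, or by conditioning on $Z$ if $p=\infty$,
$$\mu_0(w)\langle\varphi,P\varphi\rangle_\mu=\mathbb E[w(X_0)\varphi(X_0)\,m]=\mathbb E[\nu(w)m^2]\ge0.$$
Subtracting this from $\mathbb E\,\nu(w\varphi^2)$ gives the formula for $\mathcal D_p^{\rm mp}$.

Put $\sigma^2=\operatorname{Var}_{\mu_0}\varphi$, $\tau^2=\operatorname{Var}m$ and $r^2=\eta+(1-\eta)\rho^2$. Then
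$$\operatorname{Var}\nu(\varphi)=\eta\sigma^2+(1-\eta)\operatorname{Var}_{\mu_0}Q\varphi\le r^2\sigma^2.$$
Since $w\ge1$,
$$\mathcal D^{\rm mp}_p(\varphi)\ge\mathbb E\,\nu\big((\varphi-m)^2\big)\ge\sigma^2-2\operatorname{Cov}(\nu(\varphi),m)+\tau^2\ge\sigma^2-2r\sigma\tau+\tau^2\ge(1-r^2)\tau^2.$$
Finally, $1-r^2=(1-\eta)s^2\ge s^2/2$. ∎

*Proof of Lemma 2.2.* Sum over the index of the selected proposal. The kernel of accepted moves is then
$$Q(x,dy)\,\mathbb E\Big[\frac{w(y)}{W_x}\Big(1\wedge\frac{W_x}{W_y}\Big)\Big]=\frac{a(x,y)}{w(x)}\,Q(x,dy).$$
The same expression holds for $p=\infty$. This proves the formula for $\mathcal D_p^{\rm MT}$.

The first bound in (2.1) follows from $W_x,W_y\le M$. For the second, Jensen's inequality gives
$$a(x,y)\ge\frac{w(x)w(y)}{w(x)+w(y)+Qw(x)+Qw(y)},$$
and we use $w\ge1$.

By (2.1), positivity of $Q$, and $Qw\ge1$,
$$\mu_0(w)\langle\varphi,(I+P)\varphi\rangle_\mu\ge\frac1{2M}\,\mathbb E\big[w(X)w(Y)(\varphi(X)+\varphi(Y))^2\big]\ge\frac{\mu_0(w\varphi^2)}M.$$
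This gives the bound on the spectrum.

It remains to prove (2.2). For $p=\infty$ we have $W_y\ge\delta h$. For finite $p$, the hypothesis forces $p\ge2$. By Chernoff's bound, at least $(p-1)\delta/2$ of the points $Z_l$ lie in $\{w\ge h\}$, except on an event of probability at most $e^{-(p-1)\delta/8}\le1/M$. Off that event $W_y\ge\delta h/4$, and on it $W_y\ge1$. Hence
$$\mathbb E[1/W_y]\le\frac4{\delta h}+\frac1M\le\frac5{\delta h}.\qquad∎$$

*Proof of Lemma 2.3.* Each of $\mathcal D^{\rm mp}_p(\varphi)$ and $\mathcal D_p^{\rm MT}(\varphi)$ is the expectation of a continuous function of finitely many bounded random variables. These are values of $w$, $\varphi$, $Qw$, $Q(w\varphi)$ and $Q(w\varphi^2)$ at points whose marginal law is $\mu_0$, and all denominators are at least $1$. So both forms are continuous when $(w,\varphi)$ converges boundedly in $\mu_0$-probability with $1\le w\le M$. The same is true of $\mu_0(w)\operatorname{Var}_\mu\varphi$.

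Bounded functions are dense in $L^2_\mu$, so they suffice in the definition of the gap. Every Borel weight with values in $[1,M]$ is a limit in probability of Lipschitz weights with values in $[1,M]$. This proves the first assertion.

For the second, replace $w$ and $\varphi$ by their conditional expectations given the first $d$ standardised coordinates in an eigenbasis of $\mathcal C$. The forms then reduce to those for the standard Gaussian measure on $\mathbb R^d$. Let $d$ increase to the dimension of $\mathcal X$ and use martingale convergence. ∎
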